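\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Initializing Shooting Methods from Finitely Many Missions: Sharp Dimension Thresholds for Generic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shooting methods are often initialized by continuation, along a straight line, from a mission solved offline. We determine when finitely many stored missions suffice to recover the exact global optimum throughout a compact set of missions. We consider problems with fixed final time and mixed control-state constraints, under compactness, normality, smoothness and controllability assumptions on the minimizers. Conjugate endpoints and multiple minimizers are allowed. For a generic running cost, the answer depends on the number $d$ of terminal parameters. Monotone continuation from a sufficiently dense library solves almost every mission if $d\le3$. Pseudo-arclength continuation solves every mission, along paths of uniformly bounded length and conditioning, if $d\le6$. If $d\le11$, it solves almost every mission for almost every sufficiently dense library that also stores nearly optimal extremals. The three bounds are sharp: in higher dimension, for every control system satisfying the assumptions, the corresponding statement fails on an open set of running costs. Point-mass launch vehicle missions have $d=5$ or $6$, between the first two thresholds.
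\end{abstract}

\section{Introduction}

\subsection{Initialization of Indirect Methods}

\IEEEPARstart{I}{ndirect} methods reduce an optimal control problem to a finite system of equations, which Newton's method solves accurately once a good guess is available. The guess is usually produced by \textit{continuation} from a problem whose solution is known (see, e.g., \cite{AG,Trelat}). Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} developed this approach for endo-atmospheric launch vehicles. Their algorithm moves the terminal conditions along a segment and halves the step whenever shooting fails. It solved 99.7\% of their random missions, but was not fast enough for guaranteed real-time use. They conclude by proposing to solve several missions offline, and to reach any new feasible mission from these by continuation on the terminal conditions.

The proposal raises a basic question about indirect methods. \textit{Does a finite library of missions suffice for linear continuation to find the global optimum of all the others?}

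\subsection{Methodological Issues: Conjugate Points and Closed Solution Curves}

The usual convergence results for continuation exclude abnormal minimizers and conjugate points (see \cite{Trelat,ZTC}). The second exclusion is severe, because minimizers with a conjugate endpoint persist under perturbation as soon as missions have two parameters. Near such a minimizer, the basins of Newton's method become arbitrarily small, and compactness alone does not give a finite library. Pseudo-arclength continuation \cite{Keller} passes through turning points, and almost every homotopy has regular solution curves \cite{CMY}. However, the optimum may lie on a closed curve that contains no stored solution. This difficulty is familiar for the global Newton method (see, e.g., \cite{Branin,Diener}).

The closest work on libraries is that of Hauser \cite{Hauser}. It bounds the size of a library giving approximate optimality, and obtains exact optimality under idealized selection and adaptation rules. Hruby, Duff, Leykin and Pajdla \cite{HDLP} use real linear continuation from stored solutions in computer vision, and measure its coverage empirically. For polynomial systems, complex continuation avoids real obstructions by tracking all complex solutions \cite{MS}. Generic one-parameter optimization problems are described in \cite{JJT}, and generic properties of conjugate points in optimal control in \cite{BMN}. To our knowledge, none of these results decides the question above.

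\subsection{Statement of Contributions}

We work with fixed final time, under Assumption \ref{ass} below. It keeps the exclusion of abnormal minimizers, and requires regular controls and transversal junctions, but it allows conjugate endpoints. Genericity refers to a potential added to the running cost, in the spirit of \cite{Mane}. Let $d$ be the number of mission parameters.

\noindent 1) \textit{Global convergence from a finite library (Theorem \ref{pos}):} For a generic cost and a sufficiently dense library, monotone continuation reaches the global optimum of almost every mission if $d\le3$. Pseudo-arclength continuation reaches it for every mission if $d\le6$, with uniform bounds on the length and conditioning of the path. For $d\le11$, it does so for almost every mission and almost every such library, if nearly optimal extremals are stored as well.

\noindent 2) \textit{Sharpness (Theorem \ref{neg}):} These statements fail for $d\ge4$, $d\ge7$ and $d\ge12$, respectively, on open sets of costs that are $C^1$-close to any given one. For $d\ge5$, after an arbitrarily small change of mission coordinates, there is an open set of costs for which \textit{no} finite library suffices for monotone continuation.

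The numbers $4$, $7$ and $12$ are the codimensions of the classes $A_5$, $X_{1,0}$ and $W_{1,0}$ in the classification of minimum points (see \cite{Vasiliev}, and \cite{Bryz} for minimum functions). Our contribution is to determine which minima obstruct continuation. In particular, the corank-two minima of codimension $7$ to $11$ destroy uniform conditioning, yet they do not hide nearby optima on closed curves.

\subsection{Structure of the Paper}
Section \ref{secP} introduces the problem. Section \ref{secG} contains the geometric analysis and the theorems. Section \ref{secA} discusses the resulting method and launch vehicles, and Section \ref{secC} concludes. The proofs are in the appendices.

\section{Optimal Control Problem} \label{secP}

\subsection{Missions and Shooting Function}

Fix $T>0$, $q_0\in\R^n$ and a smooth submersion $m$ with values in $\R^d$. For a \textit{mission} $x\in\R^d$, we minimize
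$$g(q(T))+\int_0^T\big(f^0(t,q,u)+V(t,q)\big)\,dt$$
subject to
$$\dot q=f(t,q,u),\qquad u\in U(q),\qquad q(0)=q_0,\qquad m(q(T))=x .$$
The functions $f,f^0,g$ are smooth, and the sets $U(q)$ encode the mixed control-state constraints. Admissible trajectories are assumed to stay in the interior of a fixed compact set. A \textit{potential} $V$ is a smooth function whose support in $q$ lies in that set. The maximized Hamiltonian is
$$H(t,q,p)=\max_{u\in U(q)}\big(p\cdot f(t,q,u)-f^0(t,q,u)\big)-V(t,q).$$
For $z=(p(0),\nu)\in\R^n\times\R^d$, solve $\dot q=H_p$, $\dot p=-H_q$, and set
$$G(z,x)=\big(m(q(T))-x,\ p(T)+\nabla g(q(T))-Dm(q(T))^\top\nu\big).$$
A (normal) \textit{extremal} of the mission $x$ is a zero of the shooting function $G(\cdot,x)$. Its \textit{corank} is $\dim\ker D_zG$, and it is \textit{nondegenerate} if the corank is zero. Minimizers are always global, and we identify them with their extremals.

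\begin{assumption} \label{ass}
There are an open set $\Omega\subset\R^d$ and a nonempty $C^1$-open set $\cV$ of potentials such that, for every $(V,x)\in\cV\times\Omega$:
\begin{enumerate}
\item[A)] Minimizers exist and are projections of normal extremals. If $V_k\to V$ in $C^1$ and $x_k\to x$, every sequence of minimizing extremals for $(V_k,x_k)$ has a subsequence converging uniformly to a minimizing extremal for $(V,x)$.
\item[B)] Near each minimizing extremal, the maximizing control is unique and continuous, and $H$ is $C^1$. Moreover, $H$ is smooth up to each side of finitely many hypersurfaces (\textit{junctions}), which the extremal crosses transversally, one at a time, at times in $(0,T)$.
\item[C)] Along each minimizing extremal, the system $\delta\dot q=H_{pq}\delta q+H_{pp}w$ is controllable on $[0,\tau]$ and on $[\tau,T]$, for some $\tau\in(0,T)$.
\end{enumerate}
\end{assumption}

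Condition A) is the compactness usually derived from the absence of abnormal minimizers (see \cite{Trelat}). Condition B) permits saturated arcs. Jumps of the data at finitely many fixed times, other than junction times, change nothing below. The assumption can be met for all $d\le n$: take $\dot q=u$, $|u|\le1$, $f^0=|u|^2/2$, $g=0$, $m$ a coordinate projection, and small sets $\Omega$, $\cV$ around $m(q_0)$ and $0$.

\subsection{Libraries and Continuation Arcs}

Fix a compact set $K\subset\Omega$ with nonempty interior, and a compact neighborhood $K'\subset\Omega$ of $K$. A finite set $S\subset\Omega$ of \textit{seeds} is \textit{$\delta$-dense} if every point of $K'$ is within $\delta$ of $S$. An \textit{optimal library} stores one arbitrary minimizer for each seed. Given a small compact neighborhood $Z$ of the minimizing extremals of $K$, the \textit{extended library} stores all extremals $z\in Z$ of each seed.

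Linear continuation from a seed $s$ to a mission $x$ uses the homotopy
$$\cH(z,\lambda)=G\big(z,x+\lambda(s-x)\big),$$
with $\lambda=1$ at the seed and $\lambda=0$ at the mission. A compact arc in $\cH^{-1}(0)$ is \textit{regular} if $D_{(z,\lambda)}\cH$ is onto along it. It is \textit{monotone} if $D_z\cH$ is invertible along it. Step-halving schemes such as \cite[Algorithm 1]{BHT} are designed to follow monotone arcs. Pseudo-arclength continuation follows regular arcs, along which $\lambda$ may turn back and leave $[0,1]$. A library \textit{reaches} an extremal $z$ of $x$ if an arc joins some stored $(z_s,1)$ to $(z,0)$. Our statements concern these exact arcs, and not accidental jumps of Newton's method between them.

\section{Geometric Analysis and Critical Dimensions} \label{secG}

\subsection{Reduction to Families of Functions}

Fix a minimizing extremal $(\bar q,\bar p)$ of a mission $\bar x$. Take $\tau$ as in C), moved slightly if it is a junction time, and let $\bar y=\bar q(\tau)$.

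\begin{lemma} \label{gen}
There is a smooth function $F(y,x)$ near $(\bar y,\bar x)$, depending continuously on $V$ in $C^\infty$, with the following properties.
\begin{enumerate}
\item $F(y,x)$ is the cost of an admissible trajectory for $x$ with $q(\tau)=y$. Nearby zeros of $G$ correspond to zeros of $\nabla_yF$, with the same coranks and the same regular and monotone arcs.
\item $F_{yx}$ has rank $d$.
\item Every other minimizing extremal of $\bar x$ satisfies $q(\tau)\ne\bar y$.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{pert}
Let $W(y)$ be smooth, supported in a small ball around $\bar y$, bounded by a given constant in $C^2$, and small in $C^1$. There is a potential $V_W$, supported near $(\tau,\bar y)$, such that the family associated with $V+V_W$ is $F+W$. If $W\to0$ in $C^1$, respectively in $C^\infty$, then $V_W\to0$ in the same topology.
\end{lemma}

At a minimizer of corank $\kappa$, we minimize $F$ over $n-\kappa$ directions on which its Hessian is positive definite. This gives a \textit{reduced family} $R(\xi,x)$, $\xi\in\R^\kappa$, with the minimizer at $\xi=0$. We write $\ell=\partial_x\nabla_\xi R:\R^d\to\R^\kappa$ at this point. A critical point has \textit{finite multiplicity} if its Jacobian ideal has finite codimension, and it is then isolated.

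\begin{lemma} \label{generic}
There is a residual subset of $\cV$, in the $C^\infty$ topology, on which the following holds for every $x_*\in K$.
\begin{enumerate}
\item Each minimizer has finite multiplicity, so there are finitely many.
\item Number them $1,\dots,j$ in any order, let $\nu_i=\partial_xF_i$ at the $i$-th one, and let $\ell$ belong to the first. Then $v\mapsto\big(\ell v,(\nu_2-\nu_1)\cdot v,\dots,(\nu_j-\nu_1)\cdot v\big)$ is onto.
\item If $d\le3$, then $\kappa=0$, or $\kappa=1$ and $R_{\xi\xi\xi\xi}>0$. If $d\le6$, then $\kappa\le1$. If $d\le11$, then $\kappa\le1$, or $\kappa=2$ and the Taylor series of $R(\cdot,x_*)-R(0,x_*)$ starts with a nonzero quartic form that is not the fourth power of a linear form.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendix A.

\subsection{Global Convergence from a Finite Library}

\begin{theorem} \label{pos}
\textit{Under Assumption \ref{ass}, for every $V$ in a residual subset of $\cV$ in the $C^\infty$ topology, there is $\delta>0$ such that:}
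\begin{enumerate}
\item[(a)] \textit{If $d\le3$, every $\delta$-dense optimal library reaches, by monotone arcs, every nondegenerate minimizer of every mission in $K$. Almost every mission has only such minimizers.}
\item[(b)] \textit{If $d\le6$, every $\delta$-dense optimal library reaches, by regular arcs, every minimizer of every mission in $K$. These arcs have length at most $C$, and along them $D_{(z,\lambda)}\cH$ has a right inverse of norm at most $C$. The constant $C$ depends neither on the mission nor on the library.}
\item[(c)] \textit{If $d\le11$, then for almost every $\delta$-dense $S$ the extended library is finite and reaches, by regular arcs, every minimizer of almost every mission in $K$. Here $Z$ is any sufficiently small neighborhood, and $\delta$ depends on $Z$.}
\end{enumerate}
\end{theorem}

The proof is in Appendices B and C. In corank one, all nearby solutions on a suitable line lie on a single arc, however many turning points it has. In corank two, a blow-up produces a nonnegative quartic polynomial in the plane. We then choose the direction of the line so that the curve through the minimizer cannot close up. The main device is a transversal that this curve crosses exactly once.

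\subsection{Sharpness of the Dimensions}

\begin{theorem} \label{neg}
\textit{Under Assumption \ref{ass}, let $V_0\in\cV$. For each statement below, every $C^1$-neighborhood of $V_0$ contains a nonempty $C^\infty$-open set of potentials for which the statement holds.}
\begin{enumerate}
\item[(a)] \textit{If $d\ge4$, there is an affine hyperplane $\Pi\subset\R^d$ with the following property. For every finite $S$ disjoint from $\Pi$, there is a nonempty open set of missions in $K$, each having a unique, nondegenerate minimizer that no monotone arc joins to any extremal of any seed.}
\item[(b)] \textit{If $d\ge7$, some mission in $K$ has a unique minimizer, which lies on no regular arc.}
\item[(c)] \textit{If $d\ge12$, statement (a) holds for regular arcs.}
\end{enumerate}
\textit{If $d\ge5$ in (a), or $d\ge13$ in (c), then after composing $m$ with a diffeomorphism arbitrarily close to the identity, the conclusion holds for every finite $S$.}
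\end{theorem}

The proof is in Appendix D. In (a), the optimum is the middle one of three small wells, and it disappears at a turning point in either direction. In (c), it lies on a small closed curve, which has the same limit shape for all seeds outside $\Pi$.

For example, draw $N$ seeds independently from a positive continuous density on $\Omega$. They are $\delta$-dense with probability at least $1-C'e^{-cN}$, for some $C',c>0$, and they avoid $\Pi$ almost surely. Thus, in Theorem \ref{pos}, the probability that the missed missions form a null set tends to one exponentially fast. In Theorem \ref{neg}(a) and (c), this probability is zero for every $N$.

\section{Numerical Method and Launch Vehicle Application} \label{secA}

Theorem \ref{pos}(b) leads to the following online procedure.
\begin{enumerate}
\item From each stored minimizer, trace the solution curve in both directions. Stop when its length or its conditioning exceeds the bound $C$.
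\item Collect the points with $\lambda=0$, and return the one of least cost.
\end{enumerate}
Every collected point is admissible, and the global optimum is among them. The uniform bounds permit a uniform predictor-corrector step on the arcs of the theorem (see \cite{AG}). Hence the number of steps needed to trace them is bounded independently of the mission, even at conjugate points. Locating $\lambda=0$ on a traced arc is a scalar root-finding problem.

In the launch vehicle model of \cite{BHT}, a mission prescribes the final position and the direction of the final velocity, so $d=5$. Prescribing the whole state gives $d=6$. In either local chart of \cite{BHT}, the maximization condition is strictly concave in the two lateral controls when the costate of the speed is positive. Therefore B) holds along extremals on which this costate is positive and which enter and leave the angle of attack constraint transversally.

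On sets of fixed-time missions satisfying Assumption \ref{ass}, the proposal of \cite{BHT} is thus valid for a generic cost, provided that the monotone scheme is replaced by pseudo-arclength continuation. With the monotone scheme, it fails robustly after an arbitrarily small perturbation in the sense of Theorem \ref{neg}. We do not verify Assumption \ref{ass} on the numerical ranges of \cite{BHT}, and we do not decide how the unperturbed cost behaves.

\section{Conclusions and Perspectives} \label{secC}

Under Assumption \ref{ass}, the ability of a finite library to give exact global optima by linear continuation is governed, for generic costs, by the dimensions $3$, $6$ and $11$. The constants $\delta$ and $C$ are not explicit, a $\delta$-dense library has at least of order $\delta^{-d}$ entries, and the open sets of Theorem \ref{neg} may be small. We do not know whether optimal libraries suffice for $7\le d\le11$. Free final time, nonregular controls and tangential junctions are not covered. Tangential junctions create nonsmooth families and may change the thresholds.

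\begin{thebibliography}{99}
\bibitem{AG} E. L. Allgower and K. Georg, \textit{Introduction to Numerical Continuation Methods}. SIAM, 2003.
\bibitem{Trelat} E. Tr\'elat, Optimal control and applications to aerospace: some results and challenges, \textit{J. Optim. Theory Appl.} 154, 2012.
\bibitem{BHT} R. Bonalli, B. H\'eriss\'e and E. Tr\'elat, Optimal control of endo-atmospheric launch vehicle systems: geometric and computational issues, arXiv:1710.11501.
\bibitem{ZTC} J. Zhu, E. Tr\'elat and M. Cerf, Geometric optimal control and applications to aerospace, arXiv:1701.06203.
\bibitem{Keller} H. B. Keller, Numerical solution of bifurcation and nonlinear eigenvalue problems, in \textit{Applications of Bifurcation Theory}. Academic Press, 1977.
\bibitem{CMY} S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, \textit{Math. Comp.} 32, 1978.
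\bibitem{Branin} F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, \textit{IBM J. Res. Develop.} 16, 1972.
\bibitem{Diener} I. Diener, Trajectory methods in global optimization, in \textit{Handbook of Global Optimization}. Kluwer, 1995.
\bibitem{Hauser} K. Hauser, Learning the problem-optimum map: analysis and application to global optimization in robotics, arXiv:1605.04636.
\bibitem{HDLP} P. Hruby, T. Duff, A. Leykin and T. Pajdla, Learning to solve hard minimal problems, arXiv:2112.03424.
\bibitem{MS} A. P. Morgan and A. J. Sommese, Coefficient-parameter polynomial continuation, \textit{Appl. Math. Comput.} 29, 1989.
\bibitem{JJT} H. Th. Jongen, P. Jonker and F. Twilt, Critical sets in parametric optimization, \textit{Math. Programming} 34, 1986.
\bibitem{BMN} A. Bressan, M. Mazzola and K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572.
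\bibitem{Mane} R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \textit{Nonlinearity} 9, 1996.
\bibitem{Vasiliev} V. A. Vasil'ev, Asymptotic exponential integrals, Newton's diagram, and the classification of minimal points, \textit{Funct. Anal. Appl.} 11, 1977.
\bibitem{Bryz} L. N. Bryzgalova, Singularities of the maximum of a parametrically dependent function, \textit{Funct. Anal. Appl.} 11, 1977.
\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \textit{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{Tougeron} J.-C. Tougeron, \textit{Id\'eaux de fonctions diff\'erentiables}. Springer, 1972.
\bibitem{AGV} V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko, \textit{Singularities of Differentiable Maps}, vol. I. Birkh\"auser, 1985.
\bibitem{FY} J.-P. Fran\c{c}oise and Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, \textit{J. Funct. Anal.} 146, 1997.
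\end{thebibliography}

\appendix

\subsection{Proof of the Reduction and of Genericity}

\textit{Proof of Lemma \ref{gen}:} At a transversal junction, the Hamiltonian field is continuous and the hitting time is smooth. The flow and the cost along it are therefore smooth in the initial data, and the linearized system has no jump. Call its solutions $(\delta q,\delta p)$ Jacobi fields. If $\delta q=0$ on one of the legs $[0,\tau]$, $[\tau,T]$, then $H_{pp}\delta p=0$ and $\delta\dot p=-H_{qp}\delta p$ there, so the field is zero by C).

We use Jacobi's classical argument (see \cite{AS}). For small smooth $w(\cdot)$, the maximizing control at $(t,q,\bar p+w)$ is admissible and gives $\dot q=H_p(t,q,\bar p+w)$. By C), the terminal constraint is regular at $w=0$. Hence the second variation
$$I(w)=\int_0^T\big(H_{pp}w\cdot w-H_{qq}\delta q\cdot\delta q\big)dt+D^2(g-\nu\cdot m)\big(\delta q(T),\delta q(T)\big)$$
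is nonnegative when $\delta\dot q=H_{pq}\delta q+H_{pp}w$, $\delta q(0)=0$ and $Dm\,\delta q(T)=0$. By density, this holds for $w\in L^2$.

Take a Jacobi field with $\delta q(\tau)=0$ that satisfies either $\delta q(0)=0$ or the linearized terminal conditions with $x$ fixed. Set $w=\delta p$ on the corresponding leg and $w=0$ on the other. The integrand of $I$ is the derivative of $\delta p\cdot\delta q$, so $I(w)=0$ and $w$ minimizes $I$. By the multiplier rule, the extension of $\delta q$ by zero is the projection of a Jacobi field on $[0,T]$. It vanishes on one leg, hence everywhere. The original field is then zero.

The implicit function theorem now gives an extremal from $q_0$ to $y$ on $[0,\tau]$, of cost $S_1(y)$. It also gives an extremal on $[\tau,T]$ from $y$, satisfying the terminal conditions for $x$, of cost $S_2(y,x)$. Set $F=S_1+S_2$. Then $\nabla_yF=p(\tau^-)-p(\tau^+)$. Both $G=0$ and $\nabla_yF=0$ result from the two-leg shooting system by eliminating blocks of unknowns with invertible Jacobian, which proves 1). If $F_{yx}v=0$, the corresponding Jacobi field on the second leg has $\delta q(\tau)=\delta p(\tau)=0$. Thus $v=Dm\,\delta q(T)=0$, which proves 2).

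For 3), let $(\hat q,\hat p)$ be minimizing with $\hat q(\tau)=\bar y$. Following $\bar q$ and then $\hat q$ gives a minimizer, with a normal lift $\tilde p$. Every admissible pair satisfies $f^0+V\ge\tilde p\cdot\dot q-H(t,q,\tilde p)$, with equality along this minimizer. Integrating along the first legs constructed above yields
$$S_1(y)-S_1(\bar y)\ge\tilde p(\tau)\cdot(y-\bar y)-O(|y-\bar y|^2).$$
Hence $\tilde p(\tau)=\bar p(\tau)$. By uniqueness of the flow, $\hat q=\bar q$ on $[\tau,T]$. The same inequality on the second legs, with $\hat p$ and its terminal condition, gives $\hat p(\tau)=-\nabla_yS_2=\bar p(\tau)$. The two extremals coincide. $_\Box$

\textit{Proof of Lemma \ref{pert}:} Near $(\tau,\bar y)$, the cost $\mathcal S(t,q)$ along the extremals issued from $q_0$ is a smooth solution of $\mathcal S_t+H(t,q,\nabla\mathcal S)=0$. Let $\mathcal S+E$ solve this equation on $[\tau-h,\tau]$ with $E(\tau,\cdot)=W$. By the method of characteristics, $h>0$ can be chosen depending only on the $C^2$ bound on $W$. Moreover, $E$ is supported in a narrow tube, is bounded in $C^2$, and satisfies $\|E\|_{C^1}=O(\|W\|_{C^1})$. Take a cutoff $\chi(t)$ equal to $0$ near $\tau-h$ and to $1$ near $\tau$. Put $\tilde{\mathcal S}=\mathcal S+\chi E$ and
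\begin{align*}
V_W&=\tilde{\mathcal S}_t+H(\nabla\tilde{\mathcal S})\\
&=\dot\chi E+\big[H(\nabla\mathcal S+\chi\nabla E)-H(\nabla\mathcal S)\big]-\chi\big[H(\nabla\mathcal S+\nabla E)-H(\nabla\mathcal S)\big],
\end{align*}
extended by zero. The bracketed terms together vanish to second order in $\nabla E$, which gives both convergence statements. Since $\tilde{\mathcal S}$ solves the Hamilton--Jacobi equation of $H-V_W$, the first leg now has cost $S_1+W$. The second leg is unchanged. $_\Box$

\textit{Proof of Lemma \ref{generic}:} Consider jets in $y$ of a large fixed order, modulo constants. Critical jets have codimension $n$, and we count further conditions among them. Corank $\kappa$ imposes $\kappa(\kappa+1)/2$ conditions. By the splitting lemma, the Taylor coefficients of order at least three of the reduced function are independent coordinates on this stratum. At a minimum, the cubic part vanishes.

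A minimum of corank one with zero fourth derivative also has zero fifth derivative, which makes $1+3=4$ conditions. A minimum of corank two requires $3+4=7$ conditions, and corank at least three requires at least $6+10=16$. In corank two, a zero quartic part makes $7+5=12$ conditions. A quartic part $a^4$, in suitable linear coordinates $(a,b)$, makes $7+3$ conditions. In that case, testing minimality on $a=0$ and on $a=\theta|b|^{4/3}$, with $\theta$ small of either sign, shows that the coefficients of $b^5$ and $ab^4$ vanish. The total is again $12$. Finally, jets that admit a representative of infinite multiplicity lie in an algebraic set whose codimension tends to infinity with the order \cite{Tougeron}. So the jets excluded by 1) and 3) lie in a closed semialgebraic set $\mathcal B$ of codimension greater than $n+d$.

Fix a potential, a mission and $j$ distinct minimizers. By Lemma \ref{gen}.3 and Lemma \ref{pert}, on small compact neighborhoods we can add independent small polynomials $W_i(y_i)$ to the families $F_i$. This remains true for all nearby potentials. By parametric transversality, for almost all such polynomials the jets of each $F_i+W_i$ avoid $\mathcal B$, and zero is a regular value of the perturbed map
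$$(y_1,\dots,y_j,x)\mapsto(\nabla_yF_1,\dots,\nabla_yF_j,F_2-F_1,\dots,F_j-F_1).$$
On compact neighborhoods these conditions are open. They therefore fail only on a nowhere dense set of nearby potentials. The space of potentials, missions and finite tuples of distinct minimizers is separable and metrizable, so countably many such neighborhoods cover it. This gives the residual set. Projecting the differential of the first component onto $\ker (F_1)_{yy}$ yields 2). $_\Box$

\subsection{Proof of Convergence in Corank at Most One}

Let $V$ be as in Lemma \ref{generic}. Since $\ell$ is onto, the zero set $\Sigma$ of $G$ is a $d$-dimensional manifold near the minimizers. By Sard's theorem applied to the projection $\pi:\Sigma\to\R^d$, almost every mission has only nondegenerate minimizers.

Fix a minimizer $z_*$ of $x_*\in K$, numbered first. By Lemma \ref{generic}.2, choose $v$ with $(\nu_i-\nu_1)\cdot v>0$ for all $i\ge2$. If $\kappa=1$, we may also prescribe $\ell v=1$ or $\ell v=-1$. For $v'$ near $v$, the local minimum value of $F_i$ at the mission $x_*+\rho v'$ is the common value at $x_*$ plus $\rho\,\nu_i\cdot v'+o(\rho)$. By A), for small $\rho>0$, all minimizers of the seeds in
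$$O=\{x_*+\rho v':v'\text{ close to }v\}\subset K'$$
are close to $z_*$.

If $\kappa=0$, the implicit function theorem joins these minimizers to every extremal near $(z_*,x_*)$ by monotone arcs.

If $\kappa=1$, consider $R_\xi(\xi,x+\sigma v')=0$. Since $\ell v\ne0$, its small solutions form a graph $\sigma=\sigma(\xi)$, $|\xi|\le r$, smoothly in $x$ near $x_*$ and $v'$ near $v$. Fix $\rho$ small after $r$. For $s\in O$ and $x$ sufficiently near $x_*$, take $v'=(s-x)/\rho$ and $\lambda=\sigma/\rho$. The graph contains every minimizer of $s$ and every extremal of $x$ near $z_*$. It is regular, with uniformly bounded length and right inverse.

The set of pairs $(z_*,x_*)$ is compact by A). Finitely many of the neighborhoods just obtained cover it, and for small $\delta$ every $\delta$-dense set meets each of the associated sets $O$. This proves (b).

For (a), it remains to treat $\kappa=1$ with $R_{\xi\xi\xi\xi}>0$. Let $\xi_0$ be a nondegenerate minimizer of $\varphi=R(\cdot,x)$, close to zero. Suppose that $\varphi'''(\xi_0)\ge0$. The other case is symmetric and uses a second set $O$. Then $\varphi''$ is positive and nondecreasing on $[\xi_0,r]$, so $0\le\varphi'\le2r\varphi''$ there. Take $\ell v=-1$ and write
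$$R_\xi(\xi,x+\sigma v')=\varphi'(\xi)+\sigma D(\xi,\sigma),\qquad D<0 .$$
On the graph, for $\xi\ge\xi_0$ and $r$ small,
$$R_{\xi\xi}=\varphi''-\varphi'D_\xi/D\ge\varphi''\,\big(1-2r\sup|D_\xi/D|\big)>0 .$$
When $x=x_*$, the function $\sigma(\xi)$ has the sign of $\xi$. Thus the minimizers of the seeds in $O$ have $\xi$ positive and bounded away from zero. They lie to the right of $\xi_0$ when $\xi_0$ is close enough to zero, so the arc joining them to $\xi_0$ is monotone. The same covering argument proves (a). $_\Box$

\subsection{Proof of Convergence in Corank Two}

\begin{lemma} \label{two}
Suppose that $\kappa=2$, $\ell$ is onto, and $R(\cdot,x_*)$ has a minimum of finite multiplicity at $0$, whose quartic part $Q_4$ is neither zero nor a fourth power. Let $(\xi_k,x_k)\to(0,x_*)$ be nondegenerate minimizers. After extracting a subsequence, there are $v_0$ and arbitrarily small $r,\sigma_0>0$ with the following property. For $k$ large and $v$ near $v_0$, if the curve
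$$\nabla_\xi R(\xi,x_k+\sigma v)=0$$
of small solutions is regular for $|\xi-\xi_k|\le r$, then its component through $(\xi_k,0)$ reaches $\sigma=\sigma_0$ within this disc.
\end{lemma}

\textit{Proof of Theorem \ref{pos}(c):} Take $Z$ small enough that $\Sigma$ is a manifold there, and restrict $\pi$ accordingly. Almost every seed $s$ is a regular value of $\pi$, and then has finitely many extremals in $Z$. Apply Sard's theorem to the map $[\pi-s]$ from $\Sigma\setminus\pi^{-1}(s)$ to projective space. For almost every $x$, the line through $s$ and $x$ is transverse to $\pi$, so its solution curve is regular in $Z$.

If (c) fails, there are $\delta_k\to0$, $\delta_k$-dense sets $S_k$ of regular values, and unreached minimizers $z_k$ of missions $x_k\in K$. We may take $z_k$ nondegenerate and all lines from $S_k$ to $x_k$ transverse to $\pi$. Extract a limit $(z_*,x_*)$. By Appendix B it has corank at least two, so Lemma \ref{two} applies by Lemma \ref{generic}. For large $k$, the set $S_k$ contains a seed $s$ with $(s-x_k)/\sigma_0$ as close to $v_0$ as we wish. A regular arc then joins $z_k$ to an extremal of $s$ in $Z$, a contradiction. $_\Box$

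\textit{Proof of Lemma \ref{two}:} A germ of finite multiplicity is equivalent to a polynomial and has a polynomial versal unfolding \cite{AGV}. After an $x$-dependent change of $\xi$, we may therefore assume that $R$ is polynomial in $\xi$, with coefficients smooth in $x$. Set $\varphi_k(\xi)=R(\xi_k+\xi,x_k)-R(\xi_k,x_k)$, which is nonnegative near zero. Let
$$t_k=\max\big(|D^2\varphi_k(0)|^{1/2},|D^3\varphi_k(0)|\big),\qquad\psi_k(\xi)=t_k^{-4}\varphi_k(t_k\xi).$$
Then $0<t_k\to0$. Along a subsequence, the coefficients converge:
$$\psi_k\to\psi=Q_2+Q_3+Q_4\ge0,$$
where $Q_i$ is homogeneous of degree $i$. We have $(Q_2,Q_3)\ne0$, and nonnegativity forces $Q_2\neq0$.

We shall choose a direction $e$ in the plane, and then $v_0$ with $\ell v_0\ne0$ and $\ell v_0\cdot e=0$. Limits are taken as $k\to\infty$ and $v\to v_0$. The equation of the curve is $\nabla\varphi_k+\sigma D(\xi,\sigma)=0$, with $D$ close to $\ell v_0$. Solve its component along $\ell v_0$ for $\sigma=\sigma(\xi)$. What remains is
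$$h:=E\cdot\nabla\varphi_k=0,$$
where $E(\xi)$ is a smooth vector field orthogonal to $D(\xi,\sigma(\xi))$. It can be taken with bounded derivatives and $E(0)\to e$. Let $\Gamma$ be the component of $\{h=0\}$ through zero in the disc $|\xi|<r$. We use two regions.
\begin{itemize}
\item On $|\xi|\le Lt_k$, with $L$ fixed, the rescaled equation converges smoothly to $e\cdot\nabla\psi=0$.
\item On each circle of radius between $Lt_k$ and $r$, the function $|\xi|^{-3}h$ of the angle is within $O(1/L+r)+o(1)$ of $e\cdot\nabla Q_4$ in $C^1$.
\end{itemize}
We take $L$ large and $r$ small after choosing $e$.

\medskip
\noindent 1) \textit{The form $Q_4$ has a nontrivial real zero.}
Choose linear coordinates $\xi=(a,b)$ with $Q_4=a^2N(a,b)$, where $N\ge0$ is a quadratic form. Since $Q_4$ is neither zero nor a fourth power, $N(0,1)>0$. The polynomial $\psi$ has degree at most three in $b$ and is nonnegative. Hence
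$$\psi=A(a)b^2+B(a)b+C(a),$$
where $A\ge0$ has degree exactly two.

If $A(0)>0$, then $A>0$ on a half-line starting at zero. Take $e=(0,1)$. Over this half-line, $2Ab+B=0$ is a regular branch from the origin to infinity. Its asymptotic direction is a simple zero of $\partial_bQ_4=a^2\partial_bN$.

If $A(0)=0$, then $\psi$ vanishes on $a=0$, so $\psi=a^2J$ with $J\ge0$. Here $J(0,0)>0$ and $J(0,\cdot)$ has degree exactly two. Thus $J(0,\cdot)>0$ on a half-line starting at zero. Take $e=(1,0)$. This half-line is a regular branch of $\partial_a\psi=0$, and its direction is a simple zero of $\partial_aQ_4$.

In both cases the branch persists in the inner region. It then continues, in a narrow sector, as the unique zero of $h$ on each circle up to radius $r$. Its endpoint converges to a nonzero point. The limit of $\sigma$ there is nonzero, because $R(\cdot,x_*)$ has an isolated critical point. Replacing $v_0$ by $-v_0$ if necessary proves the claim.

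\medskip
\noindent 2) \textit{The form $Q_4$ is positive definite.}
We first give a sufficient condition. Suppose that $\Gamma$ meets an integral curve $\gamma$ of $E$ whose rescaling converges to a line, and that $\psi$ has exactly one critical point on this line, a nondegenerate one. Then $h$ has exactly one zero on $\gamma$ in the inner region, and this zero is simple. It has none in the outer region, since $e\cdot\nabla Q_4(\pm e)=\pm4Q_4(e)\ne0$. Therefore $\Gamma$ crosses $\gamma$ exactly once, transversally.

As $\gamma$ separates the disc, $\Gamma$ is not closed, and its two ends reach $|\xi|=r$ on opposite sides of $\gamma$. Their directions stay away from $\pm e$, so $D\cdot\xi$ has opposite signs at these ends. On that circle, $\xi\cdot\nabla\varphi_k\ge cr^4$ with $c>0$, while $\xi\cdot\nabla\varphi_k=-\sigma D\cdot\xi$ on $\Gamma$. Hence $\sigma$ has opposite signs at the two ends and is bounded away from zero. This proves the claim under the stated condition.

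Now
$$\frac d{d\theta}\psi(\theta e)=\theta\big(2Q_2(e)+3Q_3(e)\theta+4Q_4(e)\theta^2\big).$$
The condition thus holds, with $\gamma$ through the origin, whenever
\begin{equation}\label{disc}
9Q_3(e)^2<32\,Q_2(e)Q_4(e).
\end{equation}
If $Q_2$ is definite, take for $e$ a zero of the odd form $Q_3$. Otherwise, choose coordinates with $Q_2=a^2$. Nonnegativity implies that $a$ divides $Q_3$. If the coefficient of $ab^2$ is zero, then \eqref{disc} holds for $e=(\varepsilon,1)$ with small $\varepsilon\ne0$.

\medskip
\noindent 3) \textit{The remaining case.}
Here $Q_4$ is definite and $Q_2=a^2$. After changing the sign of $a$ if necessary, the coefficient of $ab^2$ is $-2\mu<0$. We work in rescaled coordinates and verify the sufficient condition with another line.

By the Morse lemma with parameters, on a fixed neighborhood of zero,
$$\psi_k=\beta_k(b)+w_k(a,b)^2,\qquad \partial_aw_k>0,\qquad w_k(0)=0 .$$
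These functions converge smoothly to limits $\beta,w$. The limit valley $\{w=0\}$ is a graph $a=\alpha(b)=\mu b^2+O(b^3)$, and $w_{bb}(0)=-2\mu$. Also $\beta_k\ge0$, $\beta_k(0)=0$, and $\beta_k\not\equiv0$ by nondegeneracy.

The limit $\beta$ may vanish identically, so we normalize by the Bautin ideal argument (see \cite{FY}). The function $\beta_k(b)$ is the value of one holomorphic function of $b$ and of the coefficients of $\psi_k$. By Noetherianity, finitely many of its Taylor coefficients in $b$ generate the ideal of all of them. By Krull's intersection theorem, the function is a combination of these finitely many coefficients, with holomorphic factors. Let $\epsilon_k>0$ be their largest modulus at $\psi_k$. Then $\beta_k/\epsilon_k$ is bounded on a fixed complex disc, and a subsequence converges to a nonzero analytic function with a minimum at zero. Since $\epsilon_k$ is bounded, there is a small $b_0>0$ such that
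\begin{equation}\label{valley}
\begin{gathered}
\beta_k''\ge-o(1)\ \text{ on }[-b_0,b_0],\\
\beta_k'>0,\ \ \beta_k''>0\ \text{ on each compact subset of }(0,b_0],\text{ for large }k .
\end{gathered}
\end{equation}
We take $b_0$ so small that $\alpha$ is strictly convex there.

As $\eta\downarrow0$, the quartic $\eta^{-2}\psi(-\eta,\sqrt\eta\,\theta)$ tends to $1+2\mu\theta^2+Q_4(0,1)\theta^4$. So for small $\eta>0$, and then small $\varepsilon>0$, the function $\psi$ has exactly one critical point on the line $a=\varepsilon b-\eta$, and it is nondegenerate. Take $e=(\varepsilon,1)$ and normalize $E$ to have second component one. Label each integral curve by $c$, where $(-c,0)$ is its intercept. It suffices to show that $\Gamma$ reaches $c=\eta$.

Consider the strip $0\le c\le\eta$, $|b|\le b_0$. Viewing $E$ as a derivation, we have, up to a positive factor in $h$,
$$h=\beta_k'+2w_kEw_k,\qquad Eh=\beta_k''+2(Ew_k)^2+2w_kE^2w_k .$$
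For $b_0$, then $\eta$, then $\varepsilon$ small, $E^2w_k\le-\mu$ in the strip. Moreover, $h\ne0$ on $b=\pm b_0$, because $\psi(0,b)=Q_4(0,1)b^4$. In the limit, $w$ and $Ew$ vanish together only where $\alpha'(b)=\varepsilon$, which forces $b>0$. Near that point $\beta_k''>0$ by \eqref{valley}. Elsewhere on $\{w_k\le0\}$, the last two terms of $Eh$ have a sum bounded below by a positive constant. Consequently, for large $k$,
\begin{equation}\label{convex}
Eh>0\quad\text{on the part of the strip where }w_k\le0 .
\end{equation}

At the origin, the limits of $Eh$ and $Ew_k$ are $2\varepsilon^2$ and $\varepsilon$. In a fixed small neighborhood, both $h$ and $w_k$ therefore increase along $E$, and $\Gamma$ is a graph over $0\le c\le c_1$. We take $c_1>0$ so small that the valley crosses $c=c_1$ in this neighborhood. Every valley point with $c_1\le c\le\eta$ has $b\ge c_1/(2\varepsilon)$ for large $k$, so $h=\beta_k'>0$ there by \eqref{valley}. On $c=c_1$, the zero of $h$ thus precedes the valley and satisfies $w_k<0$. From there on, \eqref{convex} continues $\Gamma$ as a graph over increasing $c$. It can meet neither the valley nor the sides $b=\pm b_0$. Hence it reaches $c=\eta$. $_\Box$

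\subsection{Proof of Sharpness}

We use three models. Each consists of a weighted homogeneous polynomial $P(\xi)$ of weight $\omega$ in $\kappa$ variables, and monomials $M_1,\dots,M_k$, listed with the linear ones first.
\begin{center}
\begin{tabular}{c|c|c|c|l|c}
 & $P$ & weights & $\omega$ & monomials $M_i$ & $k$\\ \hline
(a) & $b^6$ & $1$ & $6$ & $b,b^2,b^3,b^4$ & $4$\\
(b) & $a^4+b^4$ & $1,1$ & $4$ & $a,b,a^2,ab,b^2,a^2b,ab^2$ & $7$\\
(c) & $a^4+b^6$ & $3,2$ & $12$ & $a^ib^j$: $i\le2$, $j\le4$, $0<3i+2j<12$ & $12$
\end{tabular}
\end{center}
In each case $d\ge k$ by hypothesis.

\medskip
\noindent 1) \textit{Realization by a potential.}
Take $\bar x$ in the interior of $K$ and a minimizer $\bar q$. Add a small nonnegative potential that vanishes, on the region visited by admissible trajectories, exactly on the graph of $\bar q$. The minimizer is then unique, and so is its extremal by Lemma \ref{gen}.3. Normalize $F(\bar y,\bar x)=0$. By Lemma \ref{gen}.2, the functions $Y_i=F_{x_i}(y,\bar x)-F_{x_i}(\bar y,\bar x)$, $i\le d$, are part of a coordinate system $Y$ centered at $\bar y$. With $\xi=(Y_1,\dots,Y_\kappa)$, put
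$$\Phi=P(\xi)+\tfrac12\sum_{\kappa<i\le k}\big(Y_i-M_i(\xi)\big)^2+\tfrac12\sum_{i>k}Y_i^2,\qquad W_\epsilon=\chi(Y/\epsilon)\big(\Phi-F(\cdot,\bar x)\big),$$
where $0\le\chi\le1$ is a cutoff equal to one near zero.

The function $W_\epsilon$ is bounded in $C^2$ and tends to zero in $C^1$. Also $F(\cdot,\bar x)+W_\epsilon$ is positive except at $\bar y$. By Lemma \ref{pert} and A), we obtain a potential arbitrarily $C^1$-close to $V_0$ for which $\bar y$ is still the unique minimizer of $\bar x$. Up to a function of $x$, its reduced family is
\begin{equation}\label{model}
R(\xi,x)=P(\xi)+\sum_{i\le k}(x-\bar x)_iM_i(\xi)+O(|x-\bar x|^2).
\end{equation}

\medskip
\noindent 2) \textit{Persistence.}
Call a \textit{frame} a translation of $\xi$, combined in case (c) with a shear $a\mapsto a+cb$. To a mission and a frame, associate the vector $\Psi$ of Taylor coefficients of $R$ in that frame, over all nonconstant monomials of weight less than $\omega$. Besides the $M_i$, these monomials are $b^5$ in (a), $a^3,b^3$ in (b), and $a^3,b^5,a^3b$ in (c). They are exactly the first variations of $P$ with respect to the frame, up to nonzero factors. By \eqref{model}, $\Psi$ is a submersion at its zero over $\bar x$.

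For every potential in a small $C^\infty$-neighborhood, $\Psi$ therefore has a nearby zero, at a mission $x_*\in K$, and is a submersion there. In the corresponding frame, $R(\cdot,x_*)-R(0,x_*)$ equals a polynomial $P'$ of weight $\omega$, close to $P$, plus terms of higher weight. It is at least $P/2$ on a neighborhood of fixed size. By A), the origin is the unique minimizer of $x_*$. In case (b) it has corank two. Adding the single column $D_\lambda\cH$ cannot make the Jacobian onto, which proves (b).

\medskip
\noindent 3) \textit{Rescaling.}
In cases (a) and (c), let $\psi$ be $P$ plus nonconstant terms of lower weight, with a unique, nondegenerate global minimum. Since $\Psi$ is a submersion, we can choose missions $x_t\to x_*$ and converging frames such that each coefficient of weight $w<\omega$ equals $t^{\omega-w}$ times that of $\psi$. Let $\Delta_t$ be the weighted dilation. Modulo constants,
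$$t^{-\omega}R(\Delta_t\xi,x_t)\to\tilde\psi:=\psi+P'-P$$
smoothly on compact sets. The minimizers of $x_t$ tend to the origin by A). Since the terms of weight $\omega$ dominate outside a large rescaled ball, they stay bounded after rescaling. For $P'$ close to $P$ and $t$ small, the minimizer is thus unique and nondegenerate, and it converges to that of $\tilde\psi$.

The variable $b$ has strictly the lowest weight, say $w_0$. Let $\zeta=\partial_b\partial_xR(0,x_*)$, which is nonzero by \eqref{model}, and define
$$\Pi=\{s:\zeta\cdot(s-x_*)=0\}.$$
For a fixed seed $s\notin\Pi$, set $\lambda=t^{\omega-w_0}\Lambda$. Modulo functions of $\Lambda$,
\begin{equation}\label{tilt}
t^{-\omega}R\big(\Delta_t\xi,x_t+\lambda(s-x_t)\big)\to\tilde\psi(\xi)+\Lambda\,\zeta\cdot(s-x_*)\,b
\end{equation}
smoothly on compact sets.

In case (a), take $\psi=b^2\big((b^2-3)^2+1\big)$. Its unique minimum is $b=0$, with $\psi''(0)=20$, while $\psi''(\pm1)=-22$. By \eqref{tilt}, the solution curve through the minimizer is a graph over $-1\le b\le1$ in rescaled coordinates, on which $\lambda=O(t^5)$. The second derivative of $R$ vanishes on this graph on each side of the minimizer. No monotone arc through the minimizer can reach $\lambda=1$.

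In case (c), take
$$\psi=u(a)+(a+2)b^2+b^6,\qquad u(a)=a^4-2a^2-a .$$
The derivative $u'$ has three simple roots $a_1<a_2<0<1<a_3$. The unique global minimum of $u$ is at $a_3$, since $u(a_3)<u(1)=-2$ and $u\ge-1$ for $a\le0$. If $a\ge-2$, then $\psi\ge u(a)$, with equality only for $b=0$. If $a<-2$, then $\psi\ge a^4/2-|a|^{3/2}>0$. So $(a_3,0)$ is the unique global minimum of $\psi$, and it is nondegenerate. It lies on the smooth oval
$$b^2=1+4a-4a^3,\qquad a_2\le a\le a_3,$$
of the curve $\psi_a=0$. The oval persists for $\tilde\psi$. The critical points of the right-hand side of \eqref{tilt} are given by $\tilde\psi_a=0$ and by an equation that determines $\Lambda$. For small $t$, the component of the solution set through the minimizer is therefore a regular closed curve, on which $\lambda=O(t^{10})$. It does not meet $\lambda=1$.

For a finite set $S$ disjoint from $\Pi$, one small $t$ serves for all seeds. With this $t$ fixed, all the properties obtained persist for missions near $x_t$. This proves (a) and (c).

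\medskip
\noindent 4) \textit{Arbitrary finite libraries.}
Let $d>k$. The zeros of $\Psi$ then contain a curve whose missions $x(\theta)$ satisfy $\dot x\neq0$. It can be chosen to depend continuously on the potential in $C^\infty$. Steps 2) and 3) apply at each of its points, with a covector $\zeta(\theta)$ and a hyperplane $\Pi(\theta)$. Suppose that the $d+1$ functions $\zeta_1,\dots,\zeta_d,\zeta\cdot x$ have nonzero Wronskian at $\theta=0$, which is an open condition. Then any seed lies on $\Pi(\theta)$ only for isolated values of $\theta$ near zero. For any finite $S$, some $\Pi(\theta)$ misses $S$, and step 3) concludes.

It remains to arrange this condition. Differentiating the vanishing coefficient of $b$ along the curve gives $\zeta\cdot\dot x=0$, because the terms of degree one and two of $R$ vanish there. Any two pairs $(x(\theta),\zeta(\theta))$ with $\dot x\neq0$, $\zeta\ne0$ and $\zeta\cdot\dot x=0$ are locally diffeomorphic. Indeed, in suitable coordinates each is the last axis with the covector $dx_1$. For the pair
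$$x=(-\theta^d,\theta^{d-1},0,\dots,0,\theta),\qquad\zeta=(1,\theta,\dots,\theta^{d-1}),$$
we have $\zeta\cdot\dot x=0$ and $\zeta\cdot x=\theta^d$, so the Wronskian is nonzero. The Wronskian is thus a nonzero rational function of a finite jet of the change of mission coordinates. It is therefore nonzero for some changes arbitrarily close to the identity. This completes the proof of Theorem \ref{neg}. $_\Box$

\end{document}
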